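# The Power of Random Horizon Disclosure in One-Way Trading: A Square-Root Law with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

In the One-way Trading Problem (OTP), an earliest horizon does not improve the optimal competitive ratio $1+\ln(U/L)$, and a horizon window of $m$ slots improves it by only $O(1/m)$. Both facts rely on exchange rates that are chosen with the disclosed horizons in view. We ask what the same information is worth when it is placed at random around the true horizon. The answer is a square-root law. (i) A random earliest horizon, (ii) a random latest horizon, and (iii) a random window, each with slack of order $1/\varepsilon$, improve the optimal ratio by $(C+o(1))\sqrt{\varepsilon}$, and we determine $C$ in all three cases. The random window is asymptotically the most valuable disclosure among all those that keep adjacent horizons within total variation distance $\varepsilon$. It also gives the sharp value of randomized comparison queries about the horizon. Finally, the horizon plus noise of any known law has positive value, and for every unimodal law we determine that value up to factors depending only on $U/L$.

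## 1 Introduction

In OTP, a trader holds one dollar and watches exchange rates in $[L,U]$ arrive over $N$ slots. Conversions into yen are irrevocable, and dollars left at the end are worthless. When $N$ is unknown, the optimal competitive ratio is $1+\ln(U/L)$ (Lin et al., 2019; Cao et al., 2020).

Anonymous (2027) studies how this ratio changes when the trader learns an earliest horizon $N^-\le N$, a latest horizon $N^+\ge N$, or both. An earliest horizon alone turns out to be useless, because the adversary can idle at rate $L$ until it has passed. The same padding shows that a window of $m$ slots is worth only $O(1/m)$.

Padding requires the adversary to know what the trader was told. This need not be so for a private forecast, a randomized announcement, or the answer to a question that the trader chose at random. We therefore ask: **what is horizon information worth when the exchange rates cannot be aligned with it?**

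The rates and the horizon remain adversarial, and only the disclosure is random. The adversary then faces a trade-off. A climb from $L$ to $U$ in $T$ slots concedes order $1/T$, because its steps are coarse. A disclosed horizon falls inside that climb with probability of order $\varepsilon T$. This suggests a value of order $\sqrt\varepsilon$. We prove that this is correct, including against sequences that crash, idle and climb again. The results appear in the following order.

(i) **Random earliest horizon (OTP-REr).** In Section 3, we find its value with the sharp constant (Theorem 1). The lower bound uses a recursive adversary that inserts lulls of random length.

(ii) **Random latest horizon (OTP-RL).** In Section 4, we find its sharp constant (Theorem 2). When $U/L\le e$, the earliest horizon is asymptotically the more valuable of the two, which reverses their deterministic ranking.

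(iii) **Random window (OTP-RErL).** In Section 5, we find its sharp constant and show that no equally private disclosure is asymptotically better (Theorem 3). We then determine the value of comparison queries (Theorem 4).

(iv) **Additive noise (OTP-AN).** In Section 6, we give an algorithm for every noise law and a bound of matching order for every unimodal law (Theorem 5).

Appendix A discusses related work, and Appendices B–H contain the proofs.

## 2 Preliminaries

**Trading.** Normalize $L=1$ and $U=\theta>1$, and put $\Lambda=\ln\theta$ and $\alpha_0=1+\Lambda$. On a sequence $I=(p_1,\dots,p_N)$, an online algorithm converts $x_t\ge0$ dollars in slot $t$, with $\sum_tx_t\le1$, and earns $\mathrm{ALG}(I)=\sum_tp_tx_t$. Let $q_0=1$ and $q_t=\max_{i\le t}p_i$, so that $\mathrm{OPT}(I)=q_N$.

**Disclosure.** A disclosure rule $f=(f_n)_{n\ge1}$ is a known family of distributions on a countable set. The adversary first fixes $I$. A signal $Y\sim f_N$ is then drawn and shown to the trader before slot 1. The optimal ratio and the **value** of the rule are
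$$\alpha(f)=\inf_{\mathrm{ALG}}\sup_I\frac{q_N}{\mathbb E\,\mathrm{ALG}(I)},\qquad \Delta(f)=\alpha_0-\alpha(f).$$
The expectation is over the signal and the algorithm's coins. The supremum ranges over sequences of all lengths.

**Forms of Random Horizon Information.** Call $Z$ geometric if $\Pr(Z=j)=\varepsilon(1-\varepsilon)^j$ for $j\ge0$.

- **OTP-REr:** the signal is $N^-=N-Z$, with $Z$ geometric.
- **OTP-RL:** the signal is $N^+=N+Z$, with $Z$ geometric.
- **OTP-RErL:** the signal is $[N^-,N^+]$, where $N^+=N+Z$, $N^-=N^+-m+1$, and $Z$ is uniform on $\{0,\dots,m-1\}$. Here $\varepsilon=1/m$.
- **OTP-AN:** the signal is $Y=N+Z$, where $Z$ has an arbitrary known law on $\mathbb Z$.

We allow $N^-\le0$. Limits are taken as $\varepsilon\to0$ with $\theta$ fixed. Implied constants may depend on $\theta$ and on an auxiliary parameter $\gamma$, but never on $I$.

**Selling Rules.** Our algorithms sell the whole dollar in one random slot. As in El-Yaniv et al. (2001), converting in each slot the probability of selling there gives a fractional algorithm with the same expected revenue. That algorithm is deterministic given the signal.

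**The Deterministic Benchmark.** The following bound follows from the padding argument and the latest-horizon bound of Anonymous (2027). A short proof is in Appendix C.

**Proposition 1.** *(Fixed Window) If the adversary may choose $N$ from a fixed window of $m\ge2$ slots, every algorithm has ratio at least $\alpha_0-\Lambda^2/(2(m-1))$.*

## 3 OTP-REr: The Earliest Horizon Becomes Valuable

We first introduce the accounting shared by all our algorithms, and then apply it to the random earliest horizon.

### 3.1 A Thinned Threshold

For $x>1$, let $h(x)$ be the first slot with rate at least $x$, and let $P(x)$ be the rate in that slot. If there is no such slot, put $h(x)=\infty$ and $P(x)=0$. The classical algorithm sells in slot 1 with probability $1/\alpha_0$. Otherwise it sells at $h(R)$, for a threshold $R$ with density proportional to $1/x$.

We thin this density. Given a measurable $\eta:[1,\theta]\to[0,1/2]$, put
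$$\bar\eta=\sup\eta,\qquad A=\int_1^\theta\frac{\eta(x)}x\,dx,\qquad r=\alpha_0-A.$$
The number $r$ is the target ratio, and $r-1\ge\Lambda/2$. Draw $R\in[1,\theta]$, independently of the signal, with density
$$\frac{1-\eta(x)}{(r-1)x}.$$
Define the **baseline** and an algorithm's **gain** by
$$B(I)=1+(r-1)\,\mathbb E P(R),\qquad G(I)=r\,\mathbb E\,\mathrm{ALG}(I)-B(I).$$
The algorithm is $r$-competitive if its gain always covers the **shortfall** $q_N-B(I)$.

Our functions $\eta$ vanish below a cutoff $g\in(1,\theta)$. Let $\tau$ be the number of slots with $q_t\ge g$; these are the last $\tau$ slots. Let $\mathcal R$ consist of those among them with $q_t>q_{t-1}$.

**Lemma 1.** *(Shortfall) If $\eta$ vanishes below $g$, then $q_N-B(I)\le\min\{\theta A,\ \theta\tau\bar\eta^2\}$.*

For sharp constants, we match the thinning to the gain available in each slot. Given a continuous nondecreasing $K:[1,\theta]\to[0,\infty)$ and $\gamma\in(0,1)$, set
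$$C(K)=\int_1^\theta\frac{\sqrt{2K(x)}}{x^{3/2}}\,dx,\qquad g=\theta^{\gamma/4},\qquad \eta(x)=(1-\gamma)\sqrt{\frac{2\varepsilon K(x)}x}\;\mathbf 1_{\{x\ge g\}}.\tag{1}$$

**Lemma 2.** *(Sufficient Condition) Suppose that for each $\gamma$ there are $\beta,c>0$ such that, for all small $\varepsilon$, some algorithm with the parameters (1) satisfies the following on every sequence.*

*(i) (Short Condition) If $\tau\le\beta/\varepsilon$, then $G(I)\ge(1-\gamma)\varepsilon\sum_{t\in\mathcal R}K(q_t)-\alpha_0\varepsilon$.*

*(ii) (Long Condition) If $\tau>\beta/\varepsilon$, then $G(I)\ge c$.*

*Then $\Delta\ge(C(K)-o(1))\sqrt\varepsilon$.*

Both lemmas are proved in Appendix B. The long condition ensures that the adversary cannot wait out the trader's advantage.

### 3.2 The Algorithm and Its Optimality

Let $K_{\rm Er}(x)=x-1$.

> **Algorithm 1: Random Earliest Horizon Algorithm**
> 1. Use (1) with $K=K_{\rm Er}$, and put $D=\max\{1,N^-\}$.
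> 2. With probability $1-1/r$, sell at $h(R)$.
> 3. With probability $(1-\gamma/2)/r$, sell at $D$.
> 4. With the remaining probability $\gamma/(2r)$, sell at $\min\{h(g),D\}$.

**Theorem 1.** *(Value of a Random Earliest Horizon) In OTP-REr, $\Delta=(C_{\rm Er}+o(1))\sqrt\varepsilon$, where*
$$C_{\rm Er}=C(K_{\rm Er})=2\sqrt2\left(\operatorname{artanh}\sqrt{1-1/\theta}-\sqrt{1-1/\theta}\right).$$

The proof is in Appendix D. The signal imposes no upper bound on $N$, yet it improves the ratio uniformly over all horizons. For small $\varepsilon$, it is worth more than a fixed window of $1/\varepsilon$ slots.

## 4 OTP-RL: Turning the Signal into a Deadline

With a signal $Y=N+Z$, the trader can set its own deadline $j$ slots before $Y$. The next lemma evaluates this rule. Put $\omega=g-1-\ln g>0$ and
$$K_{\rm L}(x)=\int_1^x\ln(\theta/y)\,dy=\alpha_0(x-1)-x\ln x.$$

**Lemma 3.** *(Threshold or Deadline) Let $\eta$ vanish below $g$. For $j\in\mathbb Z$, put $D=\max\{1,Y-j\}$ and $\pi=\Pr(Z\le j)$. Selling at $\min\{h(R),D\}$ has expected revenue*
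$$(1-\pi)\,\mathbb EP(R)+\pi+\sum_{t=1}^N\Pr(D=t)\,v_t,\qquad v_t:=\mathbb E\,p_{\min\{h(R),t\}}-1\ge0.$$
*Moreover:*

*(a) $\Pr(D=t)\ge\Pr(Z=j-N+t)$;*

*(b) $(r-1)v_t\ge\omega$ if $q_t\ge g$;*

*(c) $(r-1)v_t\ge(1-\bar\eta)K_{\rm L}(q_t)$ if $p_t=q_t$.*

The first two terms equal $B(I)/r$ when $\pi=1/r$. This determines the deadline.

> **Algorithm 2: Random Latest Horizon Algorithm**
> 1. Use (1) with $K=K_{\rm L}$.
> 2. Let $j$ be the largest integer with $\Pr(Z\le j)\le1/r$, and put $D=\max\{1,N^+-j\}$.
> 3. Sell at $\min\{h(R),D\}$.

**Theorem 2.** *(Value of a Random Latest Horizon) In OTP-RL, $\Delta=(C_{\rm L}+o(1))\sqrt\varepsilon$, where*
$$C_{\rm L}=C(K_{\rm L})=\int_0^\Lambda\sqrt{2\big(\alpha_0(1-e^{-u})-u\big)}\,du.$$

Lemma 3 and Theorem 2 are proved in Appendix E. If $\theta\le e$, then $K_{\rm L}<K_{\rm Er}$ on $(1,\theta]$, so $C_{\rm L}<C_{\rm Er}$. For large $\theta$ the order is the opposite, since $C_{\rm Er}=\Theta(\Lambda)$ and $C_{\rm L}=\Theta(\Lambda^{3/2})$.

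## 5 OTP-RErL: The Best Private Disclosure

### 5.1 Using Both Ends of the Window

A window permits a second operation: a sale triggered shortly before $N^-$ can be postponed to $N^-$. Postponement loses money if the rate crashes. In expectation, that loss is paid for by the placements of the window in which the trader's own deadline arrives. Let $K_{\rm ErL}(x)=\alpha_0(x-1)$.

> **Algorithm 3: Random Window Algorithm**
> 1. Use (1) with $K=K_{\rm ErL}$. Put $k=\lfloor m/r\rfloor$ and $D=\max\{1,N^+-k+1\}$.
> 2. Independently, enable postponement with probability $1-\gamma/2$.
> 3. If postponement is enabled and $h(R)\le N^-\le h(R)+k-1$, sell at $N^-$.
> 4. Otherwise, sell at $\min\{h(R),D\}$.

The algorithm is online, because $N^-\le D$ and the test in Line 3 can be made in slot $h(R)$.

Call a disclosure rule **$\varepsilon$-private** if $d_{\rm TV}(f_n,f_{n+1})\le\varepsilon$ for all $n$. This is $(0,\varepsilon)$-differential privacy for adjacent horizons. The rules of OTP-REr, OTP-RL and OTP-RErL are all $\varepsilon$-private.

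**Theorem 3.** *(Value and Optimality of a Random Window) In OTP-RErL,*
$$\Delta=\frac{C_{\rm ErL}+o(1)}{\sqrt m},\qquad C_{\rm ErL}=C(K_{\rm ErL})=\sqrt{1+\ln\theta}\;C_{\rm Er}.$$
*Moreover, the supremum of $\Delta(f)$ over all $\varepsilon$-private rules $f$ is $(C_{\rm ErL}+o(1))\sqrt\varepsilon$.*

The proof is in Appendix F. By Proposition 1, a fixed window must shrink to $O(\sqrt m)$ slots to match a random window of $m$ slots. For $\theta=5$, the three constants are $C_{\rm Er}\approx1.55$, $C_{\rm L}\approx1.58$ and $C_{\rm ErL}\approx2.51$.

### 5.2 Randomness Supplied by the Trader

The information source need not be random. Suppose that $N\le n$ is known. Before trading, the trader may ask $b\ge1$ adaptive questions of the form "is $N\ge t$?", and receives truthful answers.

**Theorem 4.** *(Comparison Queries) As $2^b/n\to0$, the optimal ratio with randomized questions is*
$$\alpha_0-(C_{\rm ErL}+o(1))\sqrt{(2^b-1)/n}.$$
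*With deterministic questions, it is at least $\alpha_0-O(2^b/n)$.*

The proof is in Appendix G. Matching one random question therefore takes at least $\frac12\log_2n-O(1)$ deterministic questions. This contrasts with the conversions themselves, where randomization never helps.

## 6 OTP-AN: One Parameter for Every Unimodal Noise

For a general noise law, define its concentration function and critical length by
$$Q(T)=\max_j\Pr(j-T<Z\le j),\qquad T_Z=\min\{T\in\mathbb N:\ TQ(T)\ge1\}.$$
The law is unimodal if every superlevel set of its mass function is an interval of integers.

**Theorem 5.** *(Value of a Noisy Horizon) There are $c_\theta,c'_\theta>0$, depending only on $\theta$, such that every noise law satisfies $\Delta\ge c_\theta/T_Z$, and every unimodal noise law also satisfies $\Delta\le c'_\theta/T_Z$.*

The proof is in Appendix H. No known additive noise makes the horizon useless, however heavy its tails are.

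As an example, let $Z=\lfloor\sigma X\rfloor$, where $X$ has a fixed bounded unimodal density. Then $Q(T)=\Theta(T/\sigma)$ for $T\le\sigma$, by the density bound and the pigeonhole principle. Hence $\Delta=\Theta(\sigma^{-1/2})$ as $\sigma\to\infty$. This covers Gaussian, Laplace and Cauchy errors.

## 7 Conclusion and Future Work

Placing horizon information at random raises its value from at most order $\varepsilon$ to order $\sqrt\varepsilon$. It makes the earliest horizon useful, and it makes the window the asymptotically best private disclosure. Our guarantees hold in expectation over the signal, and the constants are sharp as $\varepsilon\to0$ for fixed $U/L$. The exact ratios for fixed $\varepsilon$, and the sharp constant for Gaussian noise, remain open.

## A Related Works

**Horizons in One-way Trading.** El-Yaniv et al. (2001) solve the known-horizon problem and relate fractional trading to randomized search. Random thresholds and increasing hard sequences go back to their work. Wang et al. (2025) study notified and predicted horizons, and evaluate predictions by consistency and robustness. The closest work is Anonymous (2027), from which we take the earliest, latest and window forms of information. Balseiro et al. (2023) study a fixed horizon window with stochastic requests. In these works the guarantee is not averaged over a random disclosure.

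**Stochastic Signals.** Using a random signal about an adversarial horizon has a recent precedent. Cardas et al. (2026) give a ski-rental algorithm a signal that arrives at a uniformly random time before the end. Eberle and Lindermayr (2026) give a secretary algorithm a random precursor of the best item. Our signals are available in advance, and their error does not scale with the horizon.

**Prophet Inequalities and Privacy.** Our lower bounds use Yao's (1977) principle and the martingale view of dependent prophet inequalities in Hill and Kertz (1983). Their boundary $x(1+n(1-x^{1/n}))$, divided by $x$, is the deterministic latest-horizon ratio at $x=L/U$ and $n=N^+-1$. Geng and Viswanath (2013) show that uniform noise is near-optimal for private release under noise-magnitude and noise-power costs. Theorem 3 is an analogue in which the objective is a competitive ratio.

## B Proofs of Lemmas 1 and 2

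Put $\varphi(\delta)=\delta-1+e^{-\delta}$. This function is convex, and $0\le\varphi(\delta)\le\delta^2/2$ for $\delta\ge0$. Since $P(x)=q_t$ for $x\in(q_{t-1},q_t]$,
$$q_N-B(I)=\sum_{t=1}^N\psi_t,\qquad \psi_t=q_t\left[\int_{q_{t-1}}^{q_t}\frac{\eta(x)}x\,dx-\varphi\Big(\ln\frac{q_t}{q_{t-1}}\Big)\right].\tag{2}$$
In particular, $\psi_t\le0$ for $t\notin\mathcal R$.

**Proof of Lemma 1.** Dropping $\varphi$ in (2) gives the bound $\theta A$. Also,
$$\max_{\delta\ge0}\{\bar\eta\delta-\varphi(\delta)\}=\bar\eta+(1-\bar\eta)\ln(1-\bar\eta)\le\bar\eta^2.$$
Hence $\psi_t\le\theta\bar\eta^2$, and $|\mathcal R|\le\tau$ gives the other bound. □

**Proof of Lemma 2.** We first show that $\psi_t\le(1-\gamma)\varepsilon K(q_t)$ for small $\varepsilon$. Let $\delta=\ln(q_t/q_{t-1})$. Monotonicity of $K$ and the AM–GM inequality give
$$\int_{q_{t-1}}^{q_t}\frac{\eta(x)}x\,dx\le(1-\gamma)\sqrt{\frac{2\varepsilon K(q_t)}{q_t}}\cdot2(e^{\delta/2}-1)\le(1-\gamma)\left[\frac{\varepsilon K(q_t)}{q_t}+2(e^{\delta/2}-1)^2\right].$$
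As $\delta\to0$, we have $2(e^{\delta/2}-1)^2/\varphi(\delta)\to1$. So the claim holds for $\delta\le\delta_*$, where $\delta_*>0$ depends only on $\gamma$. For $\delta>\delta_*$, convexity gives $\varphi(\delta)/\delta\ge\varphi(\delta_*)/\delta_*$. This exceeds $\bar\eta=O(\sqrt\varepsilon)$ for small $\varepsilon$, and then $\psi_t\le0$.

In the short case, the gain therefore covers the shortfall up to $\alpha_0\varepsilon$. In the long case, it covers the whole shortfall, since $\theta A=O(\sqrt\varepsilon)\le c$. In both cases,
$$r\,\mathbb E\,\mathrm{ALG}\ge q_N-\alpha_0\varepsilon\ge(1-\alpha_0\varepsilon)q_N.$$
Thus $\Delta\ge A-O(\varepsilon)$. The quantity $A/\sqrt\varepsilon$ does not depend on $\varepsilon$, and it tends to $C(K)$ as $\gamma\to0$. □

## C Tools for the Lower Bounds

**Stopping Rules.** Fix a finitely supported distribution of sequences. Let $V$ be the supremum of the expected revenue over deterministic rules that see the signal and sell the whole dollar in one slot. Then
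$$\alpha(f)\ge\mathbb E\,q_N/V.\tag{3}$$
Indeed, given any algorithm, sell everything when its cumulative conversion first exceeds an independent uniform number in $(0,1)$. This is a mixture of such rules, and it has the same expected revenue as the algorithm.

**Ramps.** A ramp is a list $1=z_0<z_1<\dots<z_T=\theta$. Write
$$\delta_i=\ln(z_i/z_{i-1}),\qquad s_i=1-1/z_i.$$
The ramp distribution $\mu$ presents $(z_0,\dots,z_J)$, where $\mu(J\ge i)=1/z_i$ for $0\le i\le T$. Its horizon is $N=J+1$. Without a signal, selling at any level earns exactly 1 in expectation. Moreover,
$$\mathbb E_\mu z_J=1+\sum_{i=1}^T\Big(1-\frac{z_{i-1}}{z_i}\Big)=\alpha_0-\sum_i\varphi(\delta_i)\ge\alpha_0-\frac12\sum_i\delta_i^2.\tag{4}$$

**Proof of Proposition 1.** Take $T=m-1$ and $\delta_i=\Lambda/T$, and prepend $N^--1$ rates equal to 1. Then $V=1$, and (3) and (4) apply. □

Call a family of ramps indexed by $\varepsilon$ **fine** if $T=O(\varepsilon^{-1/2})$ and $\max_i\delta_i=O(\sqrt\varepsilon)$.

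**Lemma 4.** *(Choice of Ramp) Let $K\ge0$ be continuous. Suppose that every fine family satisfies*
$$\Delta\le\sum_{i=1}^T\left(\frac{\delta_i^2}2+\varepsilon\frac{K(z_i)}{z_i}\right)+o(\sqrt\varepsilon).\tag{5}$$
*Then $\Delta\le(C(K)+o(1))\sqrt\varepsilon$.*

*Proof.* Put $\kappa(u)=e^{-u}K(e^u)$ and fix $\gamma>0$. Let $z_i=e^{u_i}$, where $u_0=0$ and
$$u_i=\min\Big\{\Lambda,\ u_{i-1}+\sqrt{2\varepsilon(\kappa(u_{i-1})+\gamma)}\Big\},$$
stopping at $\Lambda$. This family is fine. For small $\varepsilon$, uniform continuity gives $\kappa(u_i)\le\kappa(u_{i-1})+\gamma$. So each summand in (5) with $i<T$ is at most
$$\delta_i^2=\delta_i\sqrt{2\varepsilon(\kappa(u_{i-1})+\gamma)},$$
and the last summand is $O(\varepsilon)$. Convergence of Riemann sums yields
$$\limsup_{\varepsilon\to0}\Delta/\sqrt\varepsilon\le\int_0^\Lambda\sqrt{2(\kappa(u)+\gamma)}\,du.$$
Let $\gamma\to0$. □

## D Proof of Theorem 1

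### D.1 The Guarantee

Since $D\le N$, Algorithm 1 has gain
$$G=(1-\gamma/2)\,\mathbb E[p_D-1]+(\gamma/2)\,\mathbb E[p_{\min\{h(g),D\}}-1].$$
Both terms are nonnegative. Take $\beta=\gamma/2$.

If $\tau\le\beta/\varepsilon$, each $t\in\mathcal R$ has $\Pr(D=t)\ge\varepsilon(1-\varepsilon)^\tau\ge\varepsilon(1-\gamma/2)$. The first term gives the short condition, because $(1-\gamma/2)^2\ge1-\gamma$.

If $\tau>\beta/\varepsilon$, then $\Pr(D\ge h(g))\ge\Pr(Z<\tau)\ge1-e^{-\beta}$. The second term is then at least $(\gamma/2)(g-1)(1-e^{-\beta})$, which gives the long condition.

So Lemma 2 applies. The substitution $v=\sqrt{1-1/x}$ evaluates $C(K_{\rm Er})$.

### D.2 The Matching Lower Bound

After each record, the adversary may insert a lull. Its length has the same law as the time needed to finish a successful climb. This keeps a distant earliest horizon from revealing too much about future rates.

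**Step 1: The process.** Fix a fine family of ramps. For $0\le i<T$, put
$$a_i=\frac{z_i-1}{z_{i+1}-1},\qquad d_i=\frac{1-a_i}{z_i}=1-\frac{s_i}{s_{i+1}}\in(0,1].$$
Then $a_iz_{i+1}=z_i(1-d_i)$.

Define the laws of $S_i$ and $W_i$ backwards, starting from $S_T=0$. Let $W_i$ have the law of $1+S_{i+1}$. With probability $1-d_i$, let $S_i$ be one copy of $W_i$. Otherwise, let it be the sum of two independent copies.

A *level-$i$ slot* shows rate $z_i$. Slot 1 has level 0, and the sequence ends after a level-$T$ slot. After a level-$i$ slot with $i<T$, use fresh randomness as follows.

- With probability $a_i$, the next slot has level $i+1$.
- Otherwise, a lull of $W_i$ slots at rate 1 follows. After the lull, a level-$(i+1)$ slot occurs with probability $1/z_{i+1}$, and otherwise the sequence ends.

This distribution has finite support. Let $\mathcal S$ be the event of reaching level $T$. Since $a_iz_{i+1}+1-a_i=z_i$, backward induction gives
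$$\Pr(\mathcal S\mid p_1,\dots,p_t)=p_t/\theta.\tag{6}$$

**Step 2: Successful sequences last longer.** Conditional on $\mathcal S$, a lull follows level $i$ with probability $(1-a_i)/z_i=d_i$. Its length keeps the law of $W_i$ and is independent of what follows. Hence, conditional on $\mathcal S$, the number of slots after a level-$i$ slot has the law of $S_i$.

Let $\widetilde S_i$ be that number without conditioning. We claim that $S_i$ stochastically dominates $\widetilde S_i$. This is clear for $i=T$. Assume it for $i+1$, and consider the three branches after level $i$.

- After a direct advance, the remaining time is dominated by one copy of $W_i$.
- After a lull that ends the sequence, it is one copy of $W_i$.
- After a lull followed by an advance, it is dominated by the sum of two independent copies.

The last branch has probability $(1-a_i)/z_{i+1}\le d_i$, which proves the claim.

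Inside a lull, the residual length of the lull is independent of all later choices. It is followed by either $0$ or $1+\widetilde S_{i+1}$ slots, and by $1+S_{i+1}$ slots conditional on $\mathcal S$. Therefore, for every possible prefix and every integer $y$,
$$\Pr(N\ge y\mid p_1,\dots,p_t)\le\Pr(N\ge y\mid p_1,\dots,p_t,\mathcal S).$$
Multiply by $p_t$, use (6), and sum over the prefixes at which a stopping rule sells. Every rule thus satisfies
$$\mathbb E\big[\text{revenue}\cdot\mathbf 1_{\{N\ge y\}}\big]\le\theta\Pr(\mathcal S,\ N\ge y)=\Pr(N\ge y\mid\mathcal S).\tag{7}$$

**Step 3: Tilting.** Put $\lambda=1/(1-\varepsilon)$. The adversary chooses $I$ with probability $\lambda^N\Pr(I)/\mathbb E\lambda^N$. The pair $(I,N^-=y)$ then has probability
$$\varepsilon\lambda^y\,\mathbf 1_{\{N\ge y\}}\Pr(I)/\mathbb E\lambda^N.$$
Apply (7) separately for each $y$, and use $\sum_{y\le N}\varepsilon\lambda^y=\lambda^N$. By (3),
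$$\alpha(f)\ge\frac{\mathbb E[\lambda^Nq_N]}{\mathbb E[\lambda^N\mid\mathcal S]},\tag{8}$$
where the expectations refer to the untilted process.

**Step 4: Evaluating the ratio.** Put $\Gamma_i=\mathbb E\lambda^{S_i}$, $H_i=\mathbb E\lambda^{W_i}=\lambda\Gamma_{i+1}$, and $w_i=H_i-1$. Let $M_i$ be the expectation of $\lambda^{\widetilde S_i}q_N$, starting from a level-$i$ slot. Then
$$\Gamma_i=H_i(1+d_iw_i),\qquad M_i=a_i\lambda M_{i+1}+(1-a_i)H_i\left(\frac{\lambda M_{i+1}}{z_{i+1}}+s_{i+1}z_i\right).$$
Set $\rho_i=M_i/(z_i\Gamma_i)$. Then $\rho_T=1$, and $\rho_0$ is the right side of (8). Substituting $\lambda M_{i+1}=\rho_{i+1}z_{i+1}H_i$ gives
$$\rho_i=\rho_{i+1}+\frac{z_id_is_{i+1}}{1+d_iw_i}.$$
Since $z_id_is_{i+1}=1-z_i/z_{i+1}$, comparison with (4) yields
$$\rho_0=\mathbb E_\mu z_J-\sum_{i<T}z_i\ell_i,\qquad \ell_i:=\frac{s_{i+1}d_i^2w_i}{1+d_iw_i}\ge0.\tag{9}$$

**Step 5: The losses telescope.** Put $\Psi_i=s_i(1-1/\Gamma_i)$, so that $\Psi_0=\Psi_T=0$. Using $s_i=(1-d_i)s_{i+1}$,
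$$s_{i+1}\Big(1-\frac1{H_i}\Big)-\Psi_i=\frac{s_{i+1}w_i\,\big[1+d_iw_i-(1-d_i)(1+d_i+d_iw_i)\big]}{(1+w_i)(1+d_iw_i)}=\ell_i,$$
because the bracket equals $d_i^2(1+w_i)$. Also $1/H_i=(1-\varepsilon)/\Gamma_{i+1}$ and $\Gamma_{i+1}\ge1$. Hence
$$\Psi_i+\ell_i=s_{i+1}(1-1/H_i)\le\Psi_{i+1}+\varepsilon s_{i+1}.$$
Summing gives
$$\sum_{i<T}\ell_i\le\varepsilon\sum_{i=1}^Ts_i,\qquad s_{i+1}(1-1/H_i)\le\varepsilon T=O(\sqrt\varepsilon).\tag{10}$$

It remains to bound $\sum_i(z_i-1)\ell_i$. Note that $z_i-1=z_is_i\le\theta s_{i+1}$.

- By (10), the indices with $s_{i+1}\le\varepsilon^{1/4}$ contribute at most $\theta\varepsilon^{1/4}\cdot\varepsilon T=O(\varepsilon^{3/4})$.
- For the other indices, (10) gives $w_i=O(\varepsilon^{1/4})$. Then $(z_i-1)\ell_i\le\theta(s_{i+1}-s_i)^2w_i\le\theta\delta_{i+1}^2w_i$, and these terms also sum to $O(\varepsilon^{3/4})$.

Combining (4) and (8)–(10),
$$\Delta\le\sum_{i=1}^T\big(\delta_i^2/2+\varepsilon s_i\big)+O(\varepsilon^{3/4}).$$
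Since $s_i=K_{\rm Er}(z_i)/z_i$, Lemma 4 completes the proof. □

## E Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** We have $D\le N$ exactly when $Z\le j$. If $D>N$, the revenue is $P(R)$. If $D=t\le N$, it is $p_{\min\{h(R),t\}}$. Independence of $R$ and $D$ gives the formula, and (a) follows from the definition of $D$.

If $q_t\ge g$, then $v_t\ge\mathbb E[(R-1)\mathbf 1_{\{R\le g\}}]=\omega/(r-1)$, which is (b). If $p_t=q_t$, then $p_{\min\{h(R),t\}}\ge\min\{R,q_t\}$, so
$$v_t\ge\int_1^{q_t}\Pr(R>x)\,dx\ge\frac{1-\bar\eta}{r-1}\int_1^{q_t}\ln(\theta/x)\,dx.$$
This is (c). □

**The guarantee in Theorem 2.** The choice of $j$ gives $1/r-\varepsilon\le\pi\le1/r$. Take $\beta=1/(2\alpha_0)$. Since $\pi\le(j+1)\varepsilon$, we have $j+1\ge\beta/\varepsilon$ for small $\varepsilon$. For $0\le i\le j$,
$$\Pr(Z=i)\ge\varepsilon(1-\pi)\ge\varepsilon(r-1)/r.$$
Lemma 3 therefore gives
$$G\ge-\alpha_0\varepsilon+\varepsilon(r-1)\sum_{t=\max\{1,N-j\}}^Nv_t.$$
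If $\tau\le\beta/\varepsilon$, the sum includes all of $\mathcal R$. Part (c) gives the short condition once $\bar\eta\le\gamma$. Otherwise, at least $\beta/\varepsilon$ summands have $q_t\ge g$, and (b) gives $G\ge\beta\omega-\alpha_0\varepsilon$. So Lemma 2 applies.

**The matching lower bound.** Take a fine family of ramps. Choose $J=i$ with probability proportional to $\mu(J=i)(1-\varepsilon)^i$. The probability of $(J=i,\ N^+=y)$ is then proportional to
$$(1-\varepsilon)^y\,\mu(J=i)\,\mathbf 1_{\{i<y\}}.$$
Given $y$, selling at level $i<y$ earns an amount proportional to $z_i\,\mu(i\le J<y)=1-z_i\,\mu(J\ge y)$. This is largest at $i=0$, so $V=1$. By (3),
$$\Delta\le\frac{\mathbb E_\mu[(1-\varepsilon)^J(\alpha_0-z_J)]}{\mathbb E_\mu(1-\varepsilon)^J}.\tag{11}$$

Since $T=O(\varepsilon^{-1/2})$, we have $(1-\varepsilon)^J=1-\varepsilon J+O(\varepsilon)$ uniformly. As in (4),
$$\mathbb E_\mu[z_J\mathbf 1_{\{J\ge i\}}]=1+\sum_{l>i}(1-z_{l-1}/z_l)\le\alpha_0-\ln z_i.$$
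It follows that
$$\mathbb E_\mu[J(z_J-\alpha_0)]\le\sum_{i=1}^T\Big(\alpha_0-\ln z_i-\frac{\alpha_0}{z_i}\Big)=\sum_{i=1}^T\frac{K_{\rm L}(z_i)}{z_i}.$$
So the numerator of (11) is at most $\sum_i(\delta_i^2/2+\varepsilon K_{\rm L}(z_i)/z_i)+O(\varepsilon)$, and this bound is $O(\sqrt\varepsilon)$. The denominator is $1-O(\sqrt\varepsilon)$. Hence (5) holds, and Lemma 4 applies. □

## F Proof of Theorem 3

### F.1 The Guarantee

Without postponement, Algorithm 3 is the rule of Lemma 3 with $j=k-1$ and $\pi=k/m\in[1/r-\varepsilon,1/r]$. Condition on $R$, write $h=h(R)$ and $P=P(R)$, and define the sets of slots
$$F=[\max\{1,N-k+1\},N],\qquad F'=F\cap[h,\infty),\qquad E=[h,h+k-1]\cap[N-m+1,N].$$
If $h=\infty$, then $F'$ and $E$ are empty. Otherwise,
$$|E|\le\min\{k,N-h+1\}=|F'|.$$

Each $t\in F$ equals $D$ with probability at least $\varepsilon$. Each $t\in E$ equals $N^-$ with probability exactly $\varepsilon$, and postponement then replaces revenue $P$ by $p_t$. Postponement has no other effect. Therefore $G\ge-\alpha_0\varepsilon+r\varepsilon\,\mathbb EX$, where
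$$X=\sum_{t\in F\setminus F'}(p_t-1)+|F'|(P-1)+\Big(1-\frac\gamma2\Big)\sum_{t\in E}(p_t-P).$$
Because $|E|\le|F'|$,
$$X\ge\sum_{t\in F\setminus F'}(p_t-1)+\Big(1-\frac\gamma2\Big)\sum_{t\in E}(p_t-1)+\frac\gamma2|F'|(P-1)\ge0.\tag{12}$$
Take $\beta=1/(2\alpha_0)$, so that $k\ge\beta m$ for large $m$.

*Short condition.* Let $\tau\le\beta m$, so that $\mathcal R\subseteq F$. If $R>g$, then $h\ge N-\tau+1$, and hence $E=F'$. Also $\Pr(R\le g)=\ln g/(r-1)\le\gamma/2$. By (12),
$$\mathbb EX\ge(1-\gamma/2)^2\sum_{t\in\mathcal R}(q_t-1).$$
Since $r\to\alpha_0$, we have $r(1-\gamma/2)^2\ge(1-\gamma)\alpha_0$ for large $m$, as required.

*Long condition.* Let $\tau>\beta m$. If $R\le g$, then $|F'|\ge\min\{k,\tau\}\ge\beta m$ and $P\ge R$. By (12), $\mathbb EX\ge(\gamma/2)\beta m\,\omega/(r-1)$. Thus $G\ge\gamma\beta\omega/2-\alpha_0\varepsilon$.

Lemma 2 now gives $\Delta\ge(C_{\rm ErL}-o(1))/\sqrt m$.

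### F.2 A Lower Bound for Every Disclosure Rule

Let $f$ be any rule, and put $\varepsilon_t=d_{\rm TV}(f_t,f_{t+1})$. Prepend $v\ge0$ rates equal to 1 to the ramp distribution. Selling in this prefix is equivalent to selling at level 0.

Fix a signal $y$, and put $c_i=f_{v+i+1}(y)$. By summation by parts, selling at level $j$ on this signal contributes
$$z_j\sum_{i\ge j}\mu(J=i)\,c_i=c_0+\sum_{i=1}^T(c_i-c_{i-1})\frac{\min\{z_i,z_j\}}{z_i}.$$
This exceeds the contribution of $j=0$ by at most $\sum_i(c_i-c_{i-1})_+\,s_i$. Summed over $y$, the contributions of $j=0$ total 1. Hence $V\le1+\sum_i\varepsilon_{v+i}s_i$. Since $\mathbb E_\mu z_J\le\alpha_0$, (3) and (4) give
$$\Delta(f)\le\sum_{i=1}^T\left(\frac{\delta_i^2}2+\alpha_0\,\varepsilon_{v+i}\,s_i\right).\tag{13}$$

For $\varepsilon$-private rules, this is (5) with $K=K_{\rm ErL}$, uniformly in $f$. Lemma 4 bounds their values by $(C_{\rm ErL}+o(1))\sqrt\varepsilon$. The random window with $m=\lceil1/\varepsilon\rceil$ is $\varepsilon$-private and attains this bound. Both statements follow. □

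## G Proof of Theorem 4

Put $M=2^b-1$ and $\varepsilon=M/n$.

**The guarantee.** Let $m=\lceil n/M\rceil$. Partition $\mathbb Z$ into intervals of $m$ slots, with a uniformly random shift. At most $M+1=2^b$ intervals meet $[1,n]$, so binary search finds the one containing $N$. The position of $N$ in that interval is uniform. This is the signal of OTP-RErL, and $1/m=(1+o(1))\varepsilon$. Theorem 3 applies.

**Randomized questions.** Regard the random decision tree, together with the leaf reached, as the signal. The leaves of each tree partition $[1,n]$ into at most $M+1$ intervals. The distance $\varepsilon_t$ is the probability that $t$ and $t+1$ reach different leaves. Hence $\sum_{t<n}\varepsilon_t\le M$.

Take a fine family of ramps, so that $T=o(n)$. For $0\le v\le n-T-1$, the sequences used in (13) have length at most $n$. Averaging (13) over these $v$ replaces each $\varepsilon_{v+i}$ by at most $M/(n-T)=(1+o(1))\varepsilon$. Lemma 4 gives the matching bound.

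**Deterministic questions.** Some leaf is a fixed window of at least $n/2^b$ slots. Apply Proposition 1. □

## H Proof of Theorem 5

**The guarantee.** Fix $T\ge1$, and choose $j$ with $\Pr(j-T<Z\le j)=Q(T)$. Set
$$g=\sqrt\theta,\qquad \nu=\frac{\min\{1,\Lambda/2\}}{\alpha_0},\qquad \eta_0=\min\left\{\frac{\Lambda}{8\alpha_0\theta T},\ \frac{2\nu\omega Q(T)}{\theta\Lambda}\right\}.$$
Let $\eta=\eta_0\mathbf 1_{\{x\ge g\}}$, so that $A=\eta_0\Lambda/2$. With $D$ and $\pi$ as in Lemma 3, sell

- at $\min\{h(R),D\}$ with probability $\nu$;
- in slot 1 with probability $1/r-\nu\pi$;
- at $h(R)$ with probability $(r-1)/r-\nu(1-\pi)$.

These probabilities are nonnegative and sum to 1. By Lemma 3,
$$G\ge r\nu\sum_{t=1}^N\Pr(D=t)\,v_t\ge0.$$

If $\tau\ge T$, parts (a) and (b) give $G\ge\nu\omega Q(T)\ge\theta A$. This covers the shortfall by Lemma 1. If $\tau<T$, the shortfall is at most $\zeta:=\theta T\eta_0^2\le A/(4\alpha_0)\le1/2$. The ratio is therefore at most
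$$\frac r{1-\zeta}\le r+2\alpha_0\zeta\le\alpha_0-\frac A2.$$
Thus $\Delta\ge c_\theta\min\{1/T,Q(T)\}$. At $T=T_Z$, the minimum equals $1/T_Z$.

**The lower bound for unimodal noise.** Write $\phi$ for the mass function of $Z$. Take the ramp with $\delta_i=\Lambda/T$, and put
$$\phi_*(y)=\min_{1\le t\le T+1}\phi(y-t),\qquad \xi=1-\sum_y\phi_*(y).$$
For each possible horizon, the signal law is the sum of $\phi_*$ and a remainder of mass $\xi$. The part $\phi_*$ does not depend on the horizon, so it contributes at most $1-\xi$ to the revenue. The remainder contributes at most $\theta\xi$. Hence $V\le1+(\theta-1)\xi$.

For $a>0$, let $l(a)$ be the number of points in the interval $\{\phi>a\}$. Then $\{\phi_*>a\}$ has $(l(a)-T)_+$ points, so
$$\xi=\int_0^\infty\min\{l(a),T\}\,da.$$
The intervals $\{\phi>a\}$ are nested. So some interval of $T$ integers contains all those with at most $T$ points and lies inside all the others. Its probability equals the last integral, and therefore $\xi\le Q(T)$. By (3) and (4),
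$$\Delta\le\frac{\Lambda^2}{2T}+\alpha_0(\theta-1)Q(T).$$

Finally, $Q(T_Z)\le4/T_Z$. This is immediate if $T_Z=1$. Otherwise,
$$Q(T_Z)\le2Q(T_Z-1)<\frac{2}{T_Z-1}\le\frac4{T_Z}.$$
Taking $T=T_Z$ completes the proof. □
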